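# Critical Integrability Exponents for Stochastic Target Problems with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the value of a stochastic target problem with jumps depends on the integrability required of its unbounded controls. For jump diffusions with finite jump intensity and coefficients of linear growth, we show that a square-integrable control that reaches a closed target also obeys a hidden terminal constraint. We then solve a class of problems with additive drift and volatility controls, in which each jump brings a payment larger than the cost of undoing it. In this class, the value over $L^p$ controls (with volatilities at least square integrable) can change only at $p=2$, $2+\sqrt2$ and $4$, and all three changes occur in one example. The stochastic Perron envelopes of Bayraktar and Li are the lowest and the highest of the four values. It follows that, for square-integrable controls, the geometric dynamic programming principle and a published terminal condition can fail.

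## 1 Introduction

In a stochastic target problem, one looks for the least initial capital from which a controlled process can be steered into a target with probability one. Soner and Touzi [1, 2] derived the corresponding Hamilton-Jacobi-Bellman (HJB) equation from a geometric dynamic programming principle. Jumps were added in [3], unbounded controls in [4], and both together in [5]. Bayraktar and Li [6] treated the last setting by the stochastic Perron's method of [7]. They enclose the value function $u$ between two envelopes $u^-$ and $u^+$, and use comparison principles to close the gap. Their admissible controls are square integrable.

This paper asks whether the exponent $2$ in that definition matters. It appears neither in the HJB equation nor in its boundary condition, but the following heuristic suggests that it does. Suppose that controls must lie in $L^p$, and that a jump at time $T-r$ throws the state out of the target.

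- A repair by the drift adds about $r^{1-p}$ to $\int|\nu|^p ds$. This is integrable in $r$ only if $p<2$.
- A repair by the volatility adds about $r^{1-p/2}$, which is integrable only if $p<4$.
- A volatility repair of duration $\Delta$ may be interrupted by a second jump that forces a drift repair. Minimizing $\Delta^{1-p/2}+\Delta r^{1-p}$ gives $r^{-(p-1)(1-2/p)}$. For $p\ge2$, this is integrable only if $p<2+\sqrt2$.

We first prove, in the generality of [6], that late jumps impose a hidden terminal constraint when $p\geq2$. We then compute the value in a class of problems with additive controls, constant background volatility, bounded uniformly continuous payoff, and uncontrolled jumps that pay more than it costs to undo them. In this class, with drift in $L^p$ and volatility in $L^q$, the value depends on $(p,q)$ only through one index $k\in\{0,1,\dots,\infty\}$. The functions $u^-$, $u$ and $u^+$ correspond to $k=0$, $1$ and $\infty$. Thus the gap left by stochastic Perron's method is here a Lavrentiev gap between classes of controls. In an explicit example, $u^-<u<u^+$ everywhere before $T$, and the sub-solution statement of [6, Theorem 4.1] is false.

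Integrability is known to matter when a stochastic system must hit a prescribed random variable exactly [8, 9]. The closest earlier work concerns backward equations with jumps and singular terminal values [10]. In particular, Cacitti-Holland, Denis and Popier [11] showed that Poisson jumps can propagate a terminal singularity, and that the quadratic generator is critical for this. That is the mechanism behind our first threshold. In contrast to those papers, the $L^p$ norm is not a cost here. It only restricts the controls, and yet it changes the value by a finite amount. To our knowledge, the other thresholds, the formula for the value and the identification of the envelopes are new. The form of the answer, an expectation of a face-lifted payoff, goes back to [12].

Section 2 describes the model and the face-lifts, and Section 3 contains the general constraint. The value is computed in Section 4 and the envelopes in Section 5. Section 6 gives the example and its consequences. Three auxiliary lemmas are proved in the appendices. The principal statements are Theorems 3.1, 4.1, 5.1 and 6.1.

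## 2 The Setup

We write $BUC$ for the bounded uniformly continuous functions on $\mathbb R^d$, and $\mathcal O(\phi):=\{(x,y):y>\phi(x)\}$ for the strict epigraph of $\phi$. Fix a linear subspace $V\subset\mathbb R^d$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. A function is *convex along $V$* on an open set if it is convex on every segment in that set which is parallel to $V$. Relations between random variables hold almost surely. The constant $C$ may change from line to line.

Let $W$ be a $d$-dimensional Brownian motion. Let $\lambda$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $m(de)ds$, where $0<m(E)<\infty$. Given an initial time $t$, we use the completed filtration generated by their increments after $t$. Stopping times take values in $[t,T]$, and $\mathbb E_\tau,\mathbb P_\tau$ denote conditioning on $\mathcal F_\tau$. We let $\tau'$ be the first jump time of $\lambda$ strictly after $\tau$, with $\tau'=T$ if there is none. Almost surely there is no jump at $T$.

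Except in Section 3, the state $Z=(X,Y)$ starts from $(x,y)$ at time $t$ and solves
$$
\begin{aligned}
dX_s&=a_s\,ds+(\sigma+\Sigma_s)\,dW_s+\int_E\beta(X_{s-},e)\,\lambda(ds,de),\\
dY_s&=-c|a_s|\,ds+\alpha_s^\top dW_s+\int_E b(X_{s-},e)\,\lambda(ds,de).
\end{aligned}\tag{1}
$$
Here $c\ge0$ and the matrix $\sigma$ are constant. A control is a predictable process $\nu=(a,\Sigma,\alpha)$, where $a$ and $\alpha$ are $\mathbb R^d$-valued and $\Sigma$ is a $d\times d$ matrix with range in $V$. The target is $Y_T\ge g(X_T)$.

**Assumption 2.1**

1. $E\subset\mathbb R$ is compact and is the support of $m$.
2. $\beta$ and $b$ are bounded and Lipschitz on $\mathbb R^d\times E$, and $g\in BUC$.
3. $b\ge c|\beta|+\eta$ for some $\eta>0$.

This assumption is in force whenever we use (1). Its last part says that a jump pays more than the drift needed to undo it would cost. One might therefore expect the jumps to have no effect on the value.

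For $p\in[1,\infty[$ and $q\in[2,\infty[$, put $\ell(\nu):=|a|^p+\|\Sigma\|^q+|\alpha|^q$. We call $\int\ell(\nu_s)ds$ the *effort* of $\nu$. Let $\mathcal U^t_{p,q}$ be the set of controls with finite expected effort on $[t,T]$, and define
$$
u_{p,q}(t,x):=\inf\{y:\ \exists\,\nu\in\mathcal U^t_{p,q}\text{ such that }Y_T\ge g(X_T)\}.
$$
The value function of [6] is $u:=u_{2,2}$. Let $G:=\sup g$. Once $Y\ge G$, the zero control reaches the target.

**Definition 2.1 (Depth)** Let $\gamma_0:=p-1$, $\gamma_{j+1}:=(1-2/q)\gamma_j$ and $\kappa:=q/2-1$. Set
$$
k(p,q):=\begin{cases}0,&p<2,\\ \min\{j\ge1:\gamma_j<1\},&p\ge2,\ q<4,\\ \infty,&p\ge2,\ q\ge4.\end{cases}
$$

### 2.1 The Face-Lifting Operators

The following operators are monotone and map $BUC$ into itself:
$$
\begin{aligned}
\mathcal Jf(x)&:=\sup_{e\in E}\{f(x+\beta(x,e))-b(x,e)\},&\qquad \mathcal Vf(x)&:=\inf_{v\in V}f(x+v),\\
\hat f(x)&:=\inf_{\bar x}\{f(\bar x)+c|\Pi(x-\bar x)|\},& P_sf(x)&:=\mathbb E f(x+\sigma W_s).
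\end{aligned}
$$
The function $\hat f$ is $c$-Lipschitz and constant along $V$, and $\hat f\le\mathcal Vf\le f$. By Assumption 2.1,
$$
\mathcal J\phi\le\phi-\eta\quad\text{for every $c$-Lipschitz }\phi. \tag{2}
$$

For $f,\psi\in BUC$, let $\mathcal R(f,\psi)$ be the supremum of all continuous $\phi\le f$ that are convex along $V$ on $\{\phi>\psi\}$. It is non-decreasing in $f$ and $\psi$. It describes volatility repairs that must stay above the obstacle $\psi$.

**Lemma 2.1** *Let $f,\psi\in BUC$ and $\phi=\mathcal R(f,\psi)$.*

*(a) We have $\phi\in BUC$ and $f\wedge\psi\le\phi\le f$, and $\phi$ is convex along $V$ on $\{\phi>\psi\}$.*

*(b) Suppose that $\psi\le f$. Then $\mathcal O(\phi)$ is the smallest set $H\supset\mathcal O(f)$ with the following property: every segment in $\mathcal O(\psi)$ that is parallel to $V\times\mathbb R$ and has its endpoints in $H$ lies in $H$.*

*(c) If $\psi\le\chi$ and $\chi$ is constant along $V$, then $\mathcal Vf\le\phi\le\mathcal Vf\vee\chi$.*

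*Proof* See Appendix A. ∎

Define
$$
\mathcal R_0f:=\hat f,\qquad \mathcal R_{j+1}f:=\mathcal R(f,\mathcal J\mathcal R_jf),\qquad \mathcal R_\infty f:=f.
$$
The last definition is a convention and not a limit. By (2) and Lemma 2.1(c), $\mathcal R_1f=\mathcal Vf$. By induction, $\mathcal R_jf$ is non-decreasing in $j$. For $1\le k\le\infty$, put $\mathcal T_kf:=g\vee\mathcal J\mathcal R_kf$.

**Lemma 2.2** *The operator $\mathcal T_k$ has a unique fixed point $g_k\in BUC$. Moreover, $\mathcal T_k^ng\nearrow g_k$ and $\mathcal T_k^nG\searrow g_k$ uniformly.*

*Proof* See Appendix A. ∎

With $g_0:=g$, we have $g_0\le g_1\le g_2\le\dots\le g_\infty=\sup_{n\ge0}\mathcal J^ng$.

### 2.2 Stochastic Semi-Solutions

We recall the definitions of [6], in which controls belong to $\mathcal U^t_{2,2}$. Let $w$ be continuous on $[0,T]\times\mathbb R^d$ with polynomial growth. The conditions below must hold for all $(t,x,y)$, all controls $\nu$ and all stopping times $\tau$.

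**Definition 2.2** We write $w\in\mathbb U^+$ if $w(T,\cdot)\ge g$ and $\nu$ can be modified after $\tau$ so that, for all stopping times $\theta\ge\tau$, we have $Y_\theta\ge w(\theta,X_\theta)$ on $\{Y_\tau\ge w(\tau,X_\tau)\}$.

**Definition 2.3** We write $w\in\mathbb U^-$ if $w(T,\cdot)\le g$ and
$$
\mathbb P\big(Y_\theta<w(\theta,X_\theta)\,\big|\,B\big)>0 \tag{3}
$$
for all stopping times $\theta\ge\tau$ and all non-null $B\in\mathcal F_\tau$ contained in $\{Y_\tau<w(\tau,X_\tau)\}$.

The envelopes $u^-:=\sup\mathbb U^-$ and $u^+:=\inf\mathbb U^+$ satisfy $u^-\le u\le u^+$. The class $\mathbb U^+$ is closed under finite minima: at $\tau$, use the control of a function that attains the minimum.

## 3 A Hidden Constraint at the Terminal Time

In this section only, we consider the general system
$$
\begin{aligned}
dX_s&=\mu_X(s,X_s,\nu_s)ds+\sigma_X(s,X_s,\nu_s)dW_s+\int_E\beta(s,X_{s-},\nu_s,e)\lambda(ds,de),\\
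dY_s&=\mu_Y(s,Z_s,\nu_s)ds+\sigma_Y^\top(s,Z_s,\nu_s)dW_s+\int_Eb(s,Z_{s-},\nu_s,e)\lambda(ds,de).
\end{aligned}
$$
The control is predictable, with values in a subset $U$ of a separable normed space. The mark space $E$ is arbitrary, so the several point processes of [6] can be merged into one. Fix $p\in[2,\infty[$.

**Assumption 3.1** The coefficients are measurable, Lipschitz in the state, and bounded by $L(1+|z|+\|\upsilon\|)$ for $\upsilon\in U$. Here $\beta$ and $b$ are measured in $L^2(m)$. In addition,
$$
\|\Pi\sigma_X(s,x,\upsilon)\|^2\le L(1+|x|^2+\|\upsilon\|^{p/2}).
$$

The last condition always holds with $V=\mathbb R^d$. It holds with $V=\{0\}$ if $p\ge4$, or if $\|\sigma_X\|\le C(1+|x|)$.

Let $\mathscr C$ be the set of Lipschitz functions on $\mathbb R^d$ that are convex along $V$. For $\phi\in\mathscr C$, define
$$
\Lambda_\phi(z):=\liminf_{s\uparrow T,\ \bar z\to z}\ \inf_{\upsilon\in U}\int_E1\wedge\big(\phi(\bar x+\beta(s,\bar x,\upsilon,e))-\bar y-b(s,\bar z,\upsilon,e)\big)^+m(de).
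$$
Let $\bar g$ be the pointwise infimum of all $f:\mathbb R^d\to\,]-\infty,\infty]$ such that $f\ge g$ and
$$
f(x)\ge\inf\{y:\Lambda_\phi(x,y)=0\}\quad\text{for all $x$ and all $\phi\in\mathscr C$ with }\phi\le f. \tag{4}
$$

**Theorem 3.1** *Let Assumption 3.1 hold, let $g$ be lower semi-continuous, and let $t<T$. If $\mathbb E\int_t^T\|\nu_s\|^pds<\infty$ and $Y_T\ge g(X_T)$, then $Y_T\ge\bar g(X_T)$. In particular, $g$ and $\bar g$ give the same value before $T$.*

*Proof* Let $S$ be the support of the law of $Z_T$, and put $f(x):=\inf\{y:(x,y)\in S\}$. Then $Y_T\ge f(X_T)$, and $f\ge g$ because the epigraph of $g$ is closed. It suffices to prove (4) for this $f$. So we fix $\phi\in\mathscr C$ with $\phi\le f$ and show that $\Lambda_\phi=0$ on $S$. For small $h>0$, let $\tau:=(T-h)'$.

**Step 1.** Suppose that $\Lambda_\phi(z)>0$ for some $z\in S$. Then there are $\varepsilon>0$ and an open set $N\ni z$ such that
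$$
m\{e:\phi(\bar x+\beta)-\bar y-b>\varepsilon\}\ge\varepsilon
$$
for all $s<T$ near $T$, all $\bar z\in N$ and all $\upsilon\in U$. By the compensation formula,
$$
\mathbb P\big(\tau<T,\ \phi(X_\tau)-Y_\tau>\varepsilon\big)\ge\varepsilon\,\mathbb E\int_{T-h}^{\tau}\mathbf 1_N(Z_s)\,ds\ge\varepsilon h\,\big(\mathbb P(Z_T\in N)-o(1)\big). \tag{5}
$$
Here $\mathbb P(Z_T\in N)>0$, since $z\in S$.

**Step 2.** Put $Q_1:=\mathbb E_\tau\int_\tau^T(1+|Z_s|^2)ds$, $Q_2:=\mathbb E_\tau\int_\tau^T\|\nu_s\|^{p/2}ds$ and $Q:=Q_1+Q_2$. The variable $M:=X_\tau+\int_\tau^T(I-\Pi)\sigma_X\,dW$ lies in $X_\tau+V$ and has conditional mean $X_\tau$. Assumption 3.1 gives
$$
\mathbb E_\tau|X_T-M|\le C(Q+\sqrt Q),\qquad \mathbb E_\tau Y_T\le Y_\tau+CQ .
$$
Since $\phi(X_T)\le Y_T$, Jensen's inequality yields
$$
\phi(X_\tau)\le\mathbb E_\tau\phi(M)\le Y_\tau+C(Q+\sqrt Q).
$$
Thus $Q$ exceeds a fixed positive constant on the event in (5). However, $\sup_s|Z_s|^2$ is integrable and $\mathbb P(\tau<T)\to0$, so
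$$
\mathbb EQ_1\le h\,\mathbb E\big[(1+\sup_s|Z_s|^2)\mathbf 1_{\{\tau<T\}}\big]=o(h),\qquad \mathbb EQ_2^2\le h\,\mathbb E\int_{T-h}^T\|\nu_s\|^pds=o(h).
$$
By Markov's inequality, the probability in (5) is $o(h)$. This is a contradiction. ∎

**Remark 3.1** Suppose that $V=\{0\}$, that $g$ is bounded below, and that $E,\beta,b$ are as in parts 1 and 2 of Assumption 2.1. Then $\Lambda_\phi(x,y)=0$ exactly when $y\ge\mathcal J\phi(x)$. Approximation from below by Lipschitz functions gives $\bar g=\sup_n\mathcal J^ng$. So the terminal position must withstand any number of further jumps, although no jump occurs at $T$.

## 4 The Value Function

We return to the system (1).

**Theorem 4.1** *Under Assumption 2.1, for $p\in[1,\infty[$, $q\in[2,\infty[$ and $t<T$,*
$$
u_{p,q}(t,x)=P_{T-t}\,\hat g_{k}(x),\qquad k=k(p,q).
$$
*When $q=p\vee2$, the depth is as follows.*

| $p$ | $[1,2[$ | $[2,2+\sqrt2[$ | $[2+\sqrt2,4[$ | $[4,\infty[$ |
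|---|---|---|---|---|
| $k$ | $0$ | $1$ | $2$ | $\infty$ |

### 4.1 The Lower Bound

**Lemma 4.1** *For $f\in BUC$, the function $w(s,x):=P_{T-s}\hat f(x)$ satisfies (3) for controls in any $\mathcal U^t_{p,q}$. In particular, $Y_T\ge f(X_T)$ implies $y\ge P_{T-t}\hat f(x)$.*

*Proof* Let $\mathbb Q:=\mathbb P(\,\cdot\,|\,B\cap\{\tau'=T\})$. Its density process is bounded and has finite variation after $\tau$. By Girsanov's theorem, every continuous square-integrable martingale that vanishes up to $\tau$ remains a martingale under $\mathbb Q$.

Put $X^0_s:=X_\tau+\sigma(W_s-W_\tau)$. Under $\mathbb Q$ we have $\Pi(X_\theta-X^0_\theta)=\Pi\int_\tau^\theta a_s ds$. Since $|w(s,x)-w(s,\bar x)|\le c|\Pi(x-\bar x)|$, it follows that
$$
Y_\theta-w(\theta,X_\theta)\le Y_\tau+\int_\tau^\theta\alpha^\top dW-w(\theta,X^0_\theta)\qquad\mathbb Q\text{-a.s.}
$$
The right side has $\mathbb Q$-expectation $\mathbb E^{\mathbb Q}[Y_\tau-w(\tau,X_\tau)]<0$, which proves (3). For the last claim, take $\tau=t$ and $\theta=T$. ∎

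**Proposition 4.1** *Let $p\ge2$, $k=k(p,q)$, $t<T$, $\nu\in\mathcal U^t_{p,q}$ and $f\in BUC$. If $Y_T\ge f(X_T)$, then $Y_T\ge\mathcal J\mathcal R_kf(X_T)$.*

*Proof* Let $\mathcal E_\tau:=\mathbb E_\tau\int_\tau^T\ell(\nu_s)ds$, so that $\mathcal E_\tau\ge\mathbb E_\tau\mathcal E_\theta$ whenever $\theta\ge\tau$. Write $r:=T-\tau$. Call $\phi\in BUC$ a *$\gamma$-barrier* if, for each $\varepsilon>0$, there is $h\in\,]0,1]$ such that
$$
A:=\{0<r<h,\ \ Y_\tau\le\phi(X_\tau)-\varepsilon,\ \ \mathcal E_\tau<h\,r^{-\gamma}\}
$$
is null for every stopping time $\tau$. We shall show that $\mathcal R_kf$ is a $1$-barrier. No constant below depends on $\tau$.

**Step 1 (Three estimates).** First,
$$
Y_s\ge\mathbb E_sY_T-\|b\|_\infty m(E)T\ge\inf f-\|b\|_\infty m(E)T=:y_*.
$$

Second, for an $\mathcal F_\tau$-measurable $\Delta\in[0,r]$, let
$$
D_\Delta:=(1+c)\int_\tau^{\tau+\Delta}|a_s|ds+\sup_s|\sigma(W_s-W_\tau)|,\qquad D^*_\Delta:=\sup_s\Big|\int_\tau^s\Sigma\,dW\Big|+\sup_s\Big|\int_\tau^s\alpha^\top dW\Big|,
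$$
with suprema over $[\tau,\tau+\Delta]$. The Hölder and Burkholder-Davis-Gundy inequalities give
$$
\mathbb E_\tau D_\Delta\le C\big((\Delta^{p-1}\mathcal E_\tau)^{1/p}+\sqrt\Delta\big),\qquad \mathbb E_\tau D^*_\Delta\le C(\Delta^{\kappa}\mathcal E_\tau)^{1/q}. \tag{6}
$$

Third, let $\phi\in BUC$ and $\varepsilon>0$. The marks that are $\varepsilon$-optimal in $\mathcal J\phi(x)$ contain a ball of $E$ whose radius does not depend on $x$. Since $E=\operatorname{supp}m$ is compact, such balls have measure at least some $m_0>0$. By the compensation formula,
$$
\mathbb P_\tau\big(\tau'<T,\ Y_{\tau'}\le\phi(X_{\tau'})-\varepsilon\big)\ge m_0\,\mathbb E_\tau\int_\tau^{\tau'}\mathbf 1_{\{Y_s\le\mathcal J\phi(X_s)-2\varepsilon\}}ds. \tag{7}
$$

**Step 2 (If $q\ge4$, then $f$ is a $1$-barrier).** The target is reached. Hence, on $A$, either $\tau'<T$ or $D_r+D^*_r\ge\rho$, where $\rho>0$ depends only on $f$ and $\varepsilon$. Since $p-1\ge1$ and $\kappa\ge1$, (6) gives on $A$
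$$
1\le m(E)h+C\rho^{-1}(h^{1/p}+h^{1/2}+h^{1/q}).
$$
So $A$ is null for small $h$.

**Step 3 (If $\psi$ is a $\gamma$-barrier and $0\le\gamma\le p-1$, then so is $\phi:=\mathcal R(f,\psi)$).** Put
$$
\tilde X:=X_\tau+\int_\tau^\cdot\Sigma\,dW,\qquad\tilde Y:=Y_\tau+\int_\tau^\cdot\alpha^\top dW,\qquad\theta:=\inf\{s\ge\tau:(\phi-\psi)(\tilde X_s)\le\varepsilon/8\}\wedge\tau'.
$$
By Lemma 2.1(a), sufficiently fine mollifications of $\phi$ have Hessians that are non-negative on $V$ throughout $\{\phi-\psi\ge\varepsilon/8\}$. Itô's formula and uniform convergence show that $\mathbb E_\tau\phi(\tilde X_\theta)\ge\phi(X_\tau)$. Hence $\Gamma:=\phi(\tilde X_\theta)-\tilde Y_\theta$ satisfies $\mathbb E_\tau\Gamma\ge\varepsilon$ on $A$.

The process $\tilde Y$ is continuous, and $\tilde Y\ge Y\ge y_*$ on $[\tau,\tau'[$. So $\Gamma\le C_1$ for a constant $C_1>0$, and $\mathbb P_\tau(\Gamma>\varepsilon/2)\ge\varepsilon/(2C_1)$ on $A$.

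Choose $\rho>0$ so that $\phi$ and $\psi$ vary by at most $\varepsilon/8$ over distances up to $\rho$. On $A$ we have $r^{p-1}\mathcal E_\tau\le h$. By (6), for small $h$ the event
$$
F:=\{\Gamma>\varepsilon/2,\ \tau'=T,\ D_r\le\rho\}
$$
satisfies $\mathbb P_\tau(F)\ge\varepsilon/(4C_1)$ on $A$.

On $F$ we have $|X_\theta-\tilde X_\theta|\le\rho$ and $Y_\theta\le\tilde Y_\theta$. Thus $Y_\theta<\phi(X_\theta)\le f(X_\theta)$, which forces $\theta<T$. Therefore $(\phi-\psi)(\tilde X_\theta)\le\varepsilon/8$, and so $Y_\theta\le\psi(X_\theta)-\varepsilon/4$. Let $h_1$ be the barrier constant of $\psi$ for $\varepsilon/4$. If $h\le h_1$, then
$$
\mathcal E_\tau\ge\mathbb E_\tau\mathcal E_\theta\ge\frac{\varepsilon h_1}{4C_1}\,r^{-\gamma}\quad\text{on }A.
$$
Hence $A$ is null for small $h$.

**Step 4 (If $1\le j<k<\infty$ and $\phi$ is a $\gamma_{j-1}$-barrier, then $\mathcal J\phi$ is a $\gamma_j$-barrier).** Here $\gamma_j\ge1>\kappa>0$. Let $A$ be the event associated with $\mathcal J\phi$ and $\gamma_j$. On $A$, take $\Delta:=r^{\gamma_j/\kappa}\le r$. Since $\gamma_j/\kappa=2\gamma_{j-1}/q$,
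$$
\Delta^{-\kappa}=r^{-\gamma_j}=\Delta\,r^{-\gamma_{j-1}}.
$$
In particular, $\Delta^{p-1}\mathcal E_\tau\le\Delta^\kappa\mathcal E_\tau\le h$ on $A$. By (6), if $h$ is small, then with conditional probability at least $1/2$ there is no jump in $]\tau,\tau+\Delta]$ and $Y\le\mathcal J\phi(X)-2\varepsilon/3$ throughout that interval.

Apply (7) with $\varepsilon/3$, and let $h_1$ be the corresponding barrier constant of $\phi$. For $h\le h_1$ we obtain on $A$
$$
\mathcal E_\tau\ge\mathbb E_\tau\mathcal E_{\tau'}\ge\tfrac12m_0\Delta\,h_1r^{-\gamma_{j-1}}=\tfrac12m_0h_1r^{-\gamma_j}.
$$
Again $A$ is null for small $h$.

**Step 5 (Conclusion).** If $k=\infty$, then $\phi:=\mathcal R_kf$ is a $1$-barrier by Step 2. Suppose that $k<\infty$. The constant $y_*$ is trivially a $\gamma_0$-barrier, and $\mathcal R(f,y_*)=\mathcal R_1f$ by Lemma 2.1(c). Alternating Steps 3 and 4 shows that $\phi:=\mathcal R_kf$ is a $\gamma_{k-1}$-barrier. Since $\gamma_{k-1}\ge1$, it is also a $1$-barrier.

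Fix $\varepsilon>0$, with barrier constant $h_1$. For small $h$, (7) with $\tau=T-h$ gives
$$
\mathbb E\int_{T-h}^T\ell(\nu_s)ds\ge\mathbb E\,\mathcal E_{\tau'}\ge\frac{h_1m_0}{h}\,\mathbb E\int_{T-h}^{\tau'}\mathbf 1_{\{Y_s\le\mathcal J\phi(X_s)-2\varepsilon\}}ds.
$$
The left side tends to zero with $h$. By Fatou's lemma, $\mathbb P(Y_T<\mathcal J\phi(X_T)-2\varepsilon)=0$. ∎

### 4.2 The Upper Bound

For $K\subset\mathbb R^{d+1}$, let $K^\uparrow:=(K+\{0\}\times[0,\infty[)\cup\{y\ge G\}$. The next lemma steers the state toward a given point in a way that jumps cannot spoil.

**Lemma 4.2** *Let $\rho,\iota>0$ with $2\iota\|\beta\|_\infty\le\eta$. There is a smooth, $(c+2\iota)$-Lipschitz function $\omega$ on $\mathbb R^d$ that tends to infinity at infinity, satisfies $0\le\omega(x)\le c|\Pi x|+2\iota|x|$, and has the following properties for every $\bar x$.*

*(a) Let $R>\rho$. For all large integers $n$, there is a feedback control with $|a|+\|\Sigma\|^2+|\alpha|^2\le Cn$ under which $Y_s-\omega(X_s-\bar x)-ns$ is non-decreasing, up to and including the exit time of $X$ from $\{\rho<|x-\bar x|<R\}$.*

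*(b) Let $\bar y\in\mathbb R$. Suppose that $r=T-\tau\in\,]0,1]$ and $Y_\tau\ge\bar y+\omega(X_\tau-\bar x)$. Then a control with $|a|+\|\Sigma\|^2+|\alpha|^2\le C/r$ brings $Z$ into $(\bar B_\rho(\bar x)\times\{\bar y\})^\uparrow$ at a stopping time $\theta\le\tau+r/2$.*

*The constants do not depend on $n$, $\tau$ or $Z_\tau$. If $V=\{0\}$, then $\Sigma=0$ and $|\alpha|\le C$.*

*Proof* See Appendix B. ∎

Dynamic programming is not available (see Section 6), so we keep track of the effort explicitly.

**Definition 4.1** Fix $t<T$ and $\gamma\ge0$. A Borel set $K\subset\mathbb R^{d+1}$ is *$\gamma$-affordable* if there are $h\in\,]0,1]$ and $C$ with the following property. For every stopping time $\tau$ and every $\mathcal F_\tau$-measurable $\zeta$, there is a control on $]\tau,T]$ such that, on $\{T-h\le\tau<T,\ \zeta\in K\}$, the state started from $Z_\tau=\zeta$ reaches the target and
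$$
\mathbb E_\tau\int_\tau^T\ell(\nu_s)ds\le C(T-\tau)^{-\gamma}.
$$
Let $\mathcal W_\gamma$ be the union of all open $\gamma$-affordable sets.

The sets $\mathcal W_\gamma$ increase with $\gamma$. Affordability is preserved by finite unions and by raising $y$, and $\{y\ge G\}$ is $0$-affordable. Consequently,
$$
K\subset\mathcal W_\gamma\text{ compact}\quad\Longrightarrow\quad K^\uparrow\text{ is $\gamma$-affordable}. \tag{8}
$$

**Lemma 4.3** *Let $f,\phi\in BUC$, and put $\check f(x):=\inf_{\bar x}\{f(\bar x)+c|x-\bar x|\}$.*

*(a) If $\mathcal O(f)\subset\mathcal W_0$, then $\mathcal O(\hat f)\subset\mathcal W_{\gamma_0\vee\kappa}$ and $\mathcal O(\check f)\subset\mathcal W_{\gamma_0}$.*

*(b) Let $\mathcal O(\phi)\subset\mathcal W_\gamma$ and $\tilde\gamma:=\max\{(1-2/q)\gamma,\kappa\}$. Every segment in $\mathcal O(\mathcal J\phi)$ that is parallel to $V\times\mathbb R$ and has its endpoints in $\mathcal W_{\tilde\gamma}$ lies in $\mathcal W_{\tilde\gamma}$.*

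*(c) If $\mathcal O(\phi)\subset\mathcal W_\gamma$ with $\gamma<1$, then $\mathcal O(g\vee\mathcal J\phi)\subset\mathcal W_0$.*

*Proof* Throughout, $r=T-\tau\le h$ and $h$ is small.

**(a)** Let $y_0>\hat f(x_0)$. Choose $(\bar x,\bar y)$ with $\bar y>f(\bar x)$ and $y_0>\bar y+c|\Pi(x_0-\bar x)|$. Next choose $\rho$ with $f<\bar y$ on $\bar B_\rho(\bar x)$. Then choose $\iota$ so small that $y_0>\bar y+\omega(x_0-\bar x)$.

The control of Lemma 4.2(b) has effort at most $C(r^{1-p}+r^{-\kappa})$. By (8), it ends in a $0$-affordable set. Hence the open set $\{y>\bar y+\omega(x-\bar x)\}$, which contains $(x_0,y_0)$, is $(\gamma_0\vee\kappa)$-affordable. For $\check f$, use Lemma 4.2 with $\{0\}$ in place of $V$. The effort is then at most $Cr^{1-p}$.

**(b)** For a compact $S\subset\mathcal O(\mathcal J\phi)$, the set of post-jump positions
$$
S_J:=\{(x+\beta(x,e),\,y+b(x,e)):(x,y)\in S,\ e\in E\}
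$$
is a compact subset of $\mathcal O(\phi)$. So $S_J^\uparrow$ is $\gamma$-affordable.

Write the segment as $z(\xi)=z(0)+\xi(v,v_0)$, $|\xi|\le1$, with $v\in V$. Choose $\varepsilon>0$ so that its closed $4\varepsilon$-neighborhood $S$ lies in $\mathcal O(\mathcal J\phi)$, and so that $\bar B_{4\varepsilon}(z(\pm1))\subset\mathcal W_{\tilde\gamma}$. Fix $\xi_0\in[-1,1]$, and start from $\zeta\in B_\varepsilon(z(\xi_0))$.

Let $\mathbf e\in\mathbb R^d$ be a unit vector and $N$ a large constant. Put
$$
\Delta:=\tfrac12r^{\max\{1,2\gamma/q\}},\qquad\xi_s:=\xi_0+\sqrt{N/\Delta}\;\mathbf e^\top(W_s-W_\tau),\qquad\widetilde W_s:=\sigma(W_s-W_\tau),
$$
$$
M_s:=\varepsilon\,e^{N(s-\tau)/(2\Delta)}\cos\xi_s+N\big(|\widetilde W_s|^2+\operatorname{Tr}(\sigma\sigma^\top)(T-s)\big).
$$
Let $\theta$ be the first time at which $|\xi_s|=1$ or $|\widetilde W_s|=\varepsilon$, capped at $\tau'\wedge(\tau+\Delta)$. Up to $\theta$, the process $M$ is a non-negative martingale. Given $N$, we take $h$ so small that $M_\tau\le2\varepsilon$.

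On $]\tau,\theta]$, use $a=0$, $\Sigma=\sqrt{N/\Delta}\,v\mathbf e^\top$, and the $\alpha$ for which $\alpha^\top dW=v_0\,d\xi+dM$. These controls are bounded by $C\Delta^{-1/2}$. Moreover,
$$
Z_{s-}=\big[z(\xi_s)+\zeta-z(\xi_0)+(\widetilde W_s,-M_\tau)\big]+(0,M_s),
$$
and the bracket lies in $S$. There are three cases.

1. If $\theta=\tau'$, then $Z_\theta\in S_J^\uparrow$. This has conditional probability at most $m(E)\Delta$.
2. If $\theta<\tau'$ and $|\xi_\theta|=1$, then $Z_\theta\in\bar B_{4\varepsilon}(z(\pm1))^\uparrow$.
3. Otherwise, $M_\theta\ge\min\{N\varepsilon^2,\varepsilon e^{N/2}\cos1\}$. We fix $N$ so large that this forces $Y_\theta\ge G$.

Since $T-\theta\ge r/2$, we can continue from $\theta$ by (8). The total conditional effort is at most
$$
C(\Delta^{-\kappa}+\Delta r^{-\gamma}+r^{-\tilde\gamma})\le Cr^{-\tilde\gamma}.
$$

**(c)** Let $S:=\bar B_{3\varepsilon}(z_0)\subset\mathcal O(g\vee\mathcal J\phi)$, and start from $\zeta\in B_\varepsilon(z_0)$. Omit the cosine term from $M$, and take $h$ so small that $M_\tau\le\varepsilon$. Use $a=0$, $\Sigma=0$ and $\alpha^\top dW=dM$ until the first time at which $|\widetilde W|=\varepsilon$, capped at $\tau'$. This control is bounded.

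For large $N$, either we arrive at $T$ in the target, or $Y$ reaches $G$, or a jump takes the state into $S_J^\uparrow$. The conditional effort is therefore at most
$$
C+Cm(E)\int_\tau^T(T-s)^{-\gamma}ds\le C. \qquad ∎
$$

### 4.3 Proof of Theorem 4.1

**Step 1 (The inequality $\ge$).** Suppose that $Y_T\ge g(X_T)$. If $k\ge1$, Proposition 4.1 gives $Y_T\ge\mathcal T_k^ng(X_T)$ for all $n$. Thus $Y_T\ge g_k(X_T)$, which is also true for $k=0$. Lemma 4.1 gives $y\ge P_{T-t}\hat g_k(x)$.

**Step 2 ($\mathcal O(g_k)\subset\mathcal W_0$).** We know that $\mathcal O(G)\subset\mathcal W_0$. Let $f\in BUC$ satisfy $\mathcal O(f)\subset\mathcal W_0$.

Suppose that $k=0$, so that $\gamma_0<1$. By (2), $\mathcal J\check f\le f-\eta$. Lemma 4.3(a) and (c) then give $\mathcal O(g\vee(f-\eta))\subset\mathcal W_0$. Starting from $f=G$, finitely many repetitions prove the claim.

Suppose that $k\ge1$ and, in addition, $\mathcal T_kf\le f$. We show that $\mathcal O(\mathcal T_kf)\subset\mathcal W_0$. For $k=\infty$, this is Lemma 4.3(c) with $\gamma=0$. For $k<\infty$, we have $\mathcal J\mathcal R_jf\le f$ whenever $j\le k$. Lemma 4.3(a), followed by repeated use of Lemmas 4.3(b) and 2.1(b), gives
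$$
\mathcal O(\mathcal R_jf)\subset\mathcal W_{\gamma_j\vee\kappa},\qquad0\le j\le k.
$$
Since $\gamma_k\vee\kappa<1$, Lemma 4.3(c) applies. Taking $f=\mathcal T_k^nG$ and using Lemma 2.2, we obtain $\mathcal O(g_k)=\bigcup_n\mathcal O(\mathcal T_k^nG)\subset\mathcal W_0$.

**Step 3 (The inequality $\le$).** Let $y>P_{T-t}\hat g_k(x)$. Choose $\varepsilon>0$ and a smooth $\Phi\ge\hat g_k+\varepsilon$ that equals a constant larger than $G$ outside a ball and satisfies $y>P_{T-t}\Phi(x)$. Then $y>P_{t_1-t}\Phi(x)$ for all $t_1<T$ close to $T$.

Put $X^0_s:=x+\sigma(W_s-W_t)$. On $[t,t_1]$, use $a=0$, $\Sigma=0$ and $\alpha_s=\sigma^\top DP_{t_1-s}\Phi(X^0_s)$. If $n$ jumps occur in this interval, then
$$
Y_{t_1}\ge\Phi(X^0_{t_1})+c|X_{t_1}-X^0_{t_1}|+n\eta\ge\hat g_k(X_{t_1})+\varepsilon.
$$
On $\{Y_{t_1}<G\}$, both $X^0_{t_1}$ and $n$ are bounded, so $|X_{t_1}|\le R$ for some $R$ independent of $t_1$. Thus $Z_{t_1}\in K^\uparrow$, where $K$ is the graph of $\hat g_k+\varepsilon$ over $\bar B_R(0)$.

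By Step 2, Lemma 4.3(a) and (8), the set $K^\uparrow$ is $(\gamma_0\vee\kappa)$-affordable. For $t_1$ close enough to $T$, we can therefore continue to the target. The expected effort is finite because $t_1$ is deterministic.

Finally, let $q=p\geq 2$. Then $\gamma_1<1$ is equivalent to $p^2-4p+2<0$, that is, to $p<2+\sqrt2$. For $p<4$ we also have $\gamma_2<3/4$. This gives the table. ∎

## 5 The Perron Envelopes

The envelopes are defined through square-integrable controls only. Nevertheless, they recover the two extreme values in Theorem 4.1.

**Theorem 5.1** *Under Assumption 2.1, for $t<T$,*
$$
u^-(t,\cdot)=P_{T-t}\hat g_0,\qquad u(t,\cdot)=P_{T-t}\hat g_1,\qquad u^+(t,\cdot)=P_{T-t}\hat g_\infty.
$$
*Moreover, $u^-(T,\cdot)=\hat g$ and $u^+(T,\cdot)=g_\infty$. In particular, $u^-=u^+$ before $T$ if and only if $u_{p,q}$ does not depend on $(p,q)$.*

*Proof* The formula for $u$ is Theorem 4.1, since $k(2,2)=1$.

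**Step 1 (The envelope $u^-$).** By Lemma 4.1, $P_{T-t}\hat g$ belongs to $\mathbb U^-$. Conversely, let $w\in\mathbb U^-$. By (3), if a bounded control started at $(t,x,y)$ achieves $Y_\theta\ge w(\theta,X_\theta)$ at some stopping time, then $y\ge w(t,x)$. In particular, $w\le G$.

Let $\bar y>g(\bar x)$. By continuity, there is $\rho>0$ such that $w(s,\cdot)<\bar y$ on $\bar B_\rho(\bar x)$ for all $s$ near $T$. Lemma 4.2(b) gives $w(t,x)\le\bar y+\omega(x-\bar x)$ for $t<T$ near $T$. Let $t\uparrow T$, then $\iota\downarrow0$, and optimize over $(\bar x,\bar y)$. We find that $w(T,\cdot)\le\hat g$.

Now let $\Phi\ge\hat g$ be bounded and smooth with bounded derivatives. Start from $y=P_{T-t}\Phi(x)$, and use the control of Step 3 in Section 4.3 with $t_1=T$. It achieves $Y_T\ge\hat g(X_T)\ge w(T,X_T)$. Hence $w(t,x)\le P_{T-t}\Phi(x)$, and we let $\Phi\to\hat g$ uniformly.

**Step 2 (A lower bound for $u^+$).** Let $w\in\mathbb U^+$ and $t<T$. Start from $y=w(t,x)$ with the control of Definition 2.2.

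Suppose that $y+b(x,e_0)<w(t,x+\beta(x,e_0))$ for some $e_0\in E$. This inequality persists near $(t,x,y,e_0)$, and the state spends a positive time near $(x,y)$ before $t'$. The compensation formula then gives $\mathbb P(Y_{t'}<w(t',X_{t'}))>0$, which is impossible.

Thus $w(t,\cdot)\ge\mathcal Jw(t,\cdot)$. By continuity, this also holds at $T$, so $w(T,\cdot)\ge\sup_n\mathcal J^ng=g_\infty$. The same control therefore achieves $Y_T\ge g_\infty(X_T)$. By Lemma 4.1, $w(t,x)\ge P_{T-t}\hat g_\infty(x)$.

**Step 3 (An upper bound for $u^+$ at $T$).** Fix $\varepsilon>0$. For $\vartheta\in\,]0,1[$, the function $f_0:=(1-\vartheta)g_\infty+\vartheta(G+\eta)$ satisfies $f_0\ge g_\infty+\vartheta\eta$ and $f_0\ge\mathcal Jf_0+\vartheta\eta$. Take $\vartheta$ small and mollify. This gives a smooth $f$ with bounded derivatives such that
$$
g_\infty\le f\le g_\infty+\varepsilon,\qquad f\ge\mathcal Jf.
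$$
Put $w_0(s,x):=f(x)+C_0(T-s)$ with $C_0$ large. Under $a=0$, $\Sigma=0$ and $\alpha_s=\sigma^\top Df(X_{s-})$, the process $Y_s-w_0(s,X_s)$ is non-decreasing. Hence $w_0\in\mathbb U^+$. Together with Step 2, this shows that $u^+(T,\cdot)=g_\infty$.

**Step 4 (An upper bound for $u^+$ before $T$).** Fix $(t_0,x_0)$ with $t_0<T$. Choose $\rho$ so that $f$ varies by at most $\varepsilon$ over distances up to $\rho$. Let $(x_i)_{i\ge1}$ be dense in $\mathbb R^d$, and put
$$
\varphi_i(x):=f(x_i)+2\varepsilon+\omega(x-x_i),\qquad\Phi_0:=(\sup f+\varepsilon)\wedge\min_{1\le i\le N}\varphi_i.
$$
For $N$ large and then $\iota$ small, dominated convergence gives $P_{T-t_0}\Phi_0(x_0)<P_{T-t_0}\hat f(x_0)+3\varepsilon$. Mollifying $\Phi_0$ and adding a small constant, we obtain a smooth $(c+2\iota)$-Lipschitz function $\Phi\ge\Phi_0$ with the same strict bound. Choose $t_1\in\,]t_0,T[$ such that $C_0(T-t_1)\le\varepsilon$ and
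$$
P_{t_1-t_0}\Phi(x_0)<P_{T-t_0}\hat f(x_0)+3\varepsilon. \tag{9}
$$

Take $C_1\ge C_0$ with $C_1(T-t_1)\ge\sup f-\inf f$, and let $\psi_i(s,x):=\varphi_i(x)+C_1|s-t_1|$. For large $R$, we have $\psi_i\ge w_0$ whenever $s=T$, $|x-x_i|\le\rho$ or $|x-x_i|\ge R$.

We claim that $w_0\wedge\psi_i\in\mathbb U^+$. If the state at $\tau$ is above $w_0$, use the control of $w_0$. Otherwise, use Lemma 4.2(a) with $n\ge C_1$. This keeps $Y\ge\psi_i$ until $X$ leaves the annulus or time $T$ is reached. At that moment $Y\ge w_0$, and we switch to the control of $w_0$. The claim follows.

Therefore $\bar w:=w_0\wedge\psi_1\wedge\dots\wedge\psi_N$ belongs to $\mathbb U^+$, and $\bar w(t_1,\cdot)\le\Phi$. Define the continuous function
$$
w(s,\cdot):=\begin{cases}\bar w(s,\cdot)\wedge P_{t_1-s}\Phi,&s\le t_1,\\ \bar w(s,\cdot),&s>t_1.\end{cases}
$$
Under $a=0$, $\Sigma=0$ and $\alpha_s=\sigma^\top DP_{t_1-s}\Phi(X_{s-})$, the process $Y_s-P_{t_1-s}\Phi(X_s)$ is non-decreasing, because $b\ge(c+2\iota)|\beta|$. From a state above $w$ but below $\bar w$, use this control until $t_1$, and then use the control of $\bar w$. Thus $w\in\mathbb U^+$. By (9), $u^+(t_0,x_0)\le P_{T-t_0}\hat g_\infty(x_0)+4\varepsilon$. ∎

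## 6 Boundary Conditions and Dynamic Programming

It remains to show that the thresholds are attained. Let $d=2$, $V=\mathbb R\times\{0\}$ and $\sigma=I$, and let $E$ be a single point. For a positive integer $L$, take
$$
c=\tfrac14,\qquad b=1,\qquad\beta(x)=\big(1,\ 1+\min\{2|x_1|,1\}\big),\qquad g(x)=(L+1)\min\{x_2^+,1\}. \tag{10}
$$
Assumption 2.1 holds with $\eta=1/4$. A jump is mildest on the line $x_1=0$, but it also pushes the state off that line.

For $p=q=2$, this model satisfies Assumptions 2.1–2.4 of [6]. The first two are immediate, and the third holds because $\inf g\in\mathbb U^-$ and $G\in\mathbb U^+$. For the fourth, the jumps do not involve the control, and $\alpha=(\sigma+\Sigma)^\top\pi$ is a Lipschitz selection in the gradient variable $\pi$.

**Theorem 6.1** *Let $K\ge2$, and take $L=(K+1)!$ in (10). Then, everywhere on $[0,T[\,\times\,\mathbb R^2$,*
$$
P_{T-t}\hat g_0<P_{T-t}\hat g_1<\dots<P_{T-t}\hat g_K<P_{T-t}\hat g_\infty.
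$$
*In particular, $u^-<u<u^+$ there, and $p\mapsto u_{p,p\vee2}(t,x)$ is discontinuous exactly at $2$, $2+\sqrt2$ and $4$.*

*Proof* Write $g(x)=\mu_0(x_2)$ and $\mu_k(s):=\inf_{x_1}g_k(x_1,s)$. All our operators are monotone and commute with translations in $x_2$. So each $\mu_k$ is non-decreasing.

At most one of the numbers $x_1,x_1+1,\dots$ lies in $]-\frac12,\frac12[$. Hence $i\ge1$ iterations of the map $x\mapsto x+\beta(x)$ raise $x_2$ by at least $2i-1$, with equality if $x_1=0$.

Let $1\le k<\infty$. By Lemma 2.1(a), $\mathcal R_{j+1}g_k\ge\mathcal J\mathcal R_jg_k$ for $j<k$. Therefore, for $1\le i\le k$,
$$
g_k(x)\ge\mathcal J\mathcal R_ig_k(x)\ge\mathcal J^i\mathcal R_1g_k(x)\ge\mu_k(x_2+2i-1)-i.
$$
In the other direction, Lemma 2.1(c) and induction on $j\geq 1$ give
$$
\mathcal R_jg_k(x)\le\max_{0\le i<j}\{\mu_k(x_2+2i)-i\}.
$$
Evaluate $g_k=g\vee\mathcal J\mathcal R_kg_k$ at $(0,s)$ and combine the two bounds. We get
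$$
\mu_k(s)=\mu_0(s)\vee\max_{1\le i\le k}\{\mu_k(s+2i-1)-i\}.
$$
Since $\mu_k$ is bounded, iteration yields
$$
\mu_k(s)=\sup_{n\ge0}\{\mu_0(s+2n-\lceil n/k\rceil)-n\}.
$$
The identity $g_\infty=\sup_n\mathcal J^ng$ gives the same formula for $k=\infty$, with $\lceil n/\infty\rceil:=n\wedge1$.

Thus $\mu_k(s)=0$ if and only if $s+2n-\lceil n/k\rceil\le n/(L+1)$ for $0\le n\le L$. The case $n=L$ is the most restrictive. So the non-negative function $\hat g_k$ vanishes exactly on $\{x_2\le s_k\}$, where
$$
s_0=0,\qquad s_k=\lceil L/k\rceil-2L+\frac L{L+1}\quad(1\le k\le\infty).
$$
Our choice of $L$ gives $s_0>s_1>\dots>s_K>s_\infty$. Hence the ordered continuous functions $\hat g_0,\dots,\hat g_K,\hat g_\infty$ are distinct. The heat kernel is positive, and the result follows from Theorems 4.1 and 5.1. ∎

We now compare this with the boundary condition in [6]. For the system (1), the set $\mathbf N$ of [6, Section 4] associated with a test function $\varphi$ is $\mathbb R^d\times\,]-\infty,(\varphi-\mathcal J\varphi)(x)]$. Its signed distance from the origin is therefore
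$$
\delta\varphi=\delta_*\varphi=\varphi-\mathcal J\varphi.
$$
The first part of [6, Theorem 4.1] asserts that $u^+(T-,x):=\limsup_{t\uparrow T,\,\bar x\to x}u^+(t,\bar x)$ is a viscosity sub-solution of
$$
\min\{\varphi-g,\ \delta_*\varphi\}\le0. \tag{11}
$$
(The displayed definition in [6] has $u^-$ under this upper limit. The proof there shows that $u^+$ is meant.)

**Corollary 6.1** *In the example of Theorem 6.1, the following hold.*

*(a) Neither $u^+(T-,\cdot)$ nor $u(T-,\cdot)$ is a viscosity sub-solution of (11).*

*(b) The geometric dynamic programming principle fails for square-integrable controls. More precisely, there are $(t,x,y)$ with $y<u(t,x)$, a bounded control and a stopping time $\theta$ such that $Y_\theta>u(\theta,X_\theta)$.*

*Proof* By Theorem 5.1, the two terminal limits are $\hat g_\infty$ and $\hat g_1$. Both exceed $g$ at the origin, since $s_1<0$.

**(a)** Let $v$ be either limit. Take a smooth $\tilde v$ with $|\tilde v-v|\le\eta/16$. Take a smooth $\chi$ with compact support in $\{v>g\}$ and $0\le\chi\le\chi(0)=\eta/4$. Then $v-\tilde v+\chi$ attains its maximum $M\le5\eta/16$ at a point $x_0$ of that support.

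The function $\varphi:=\tilde v-\chi+M$ touches $v$ from above at $x_0$, and $\varphi\le v+\eta/2$. We have $\varphi(x_0)>g(x_0)$, and (2) gives $\delta_*\varphi(x_0)\ge\eta/2$. So (11) fails.

**(b)** Choose a bounded smooth $\Phi>g\vee(\hat g_1-\eta/2)$ with bounded derivatives and $\Phi(0)<\hat g_1(0)$. Take $t$ so close to $T$ that $y:=P_{T-t}\Phi(0)<u(t,0)$ and
$$
P_{T-s}\Phi\ge\Phi-\eta/4,\qquad u(s,\cdot)\le\hat g_1+\eta/4\qquad\text{for }t\le s<T.
$$
Start from $x=0$, and use $a=0$, $\Sigma=0$ and $\alpha_s=DP_{T-s}\Phi(X_{s-})$. Let $\theta=t'$.

If there is no jump, then $Y_T=\Phi(X_T)>g(X_T)=u(T,X_T)$. Otherwise $Y_{\theta-}>\hat g_1(X_{\theta-})-3\eta/4$. By (2), $Y_\theta>\hat g_1(X_\theta)+\eta/4\ge u(\theta,X_\theta)$. ∎

**Remark 6.1** In (b), the target can be reached from each realization of $(\theta,Z_\theta)$. What fails is that the required efforts cannot be made integrable over $\theta$.

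Concerning (a), the proof in [6] applies a Dini argument on a time interval that is open at $T$. That step is not valid here, because all super-solutions are continuous and dominate $g_\infty$ at $T$, whereas $u^+(T-,\cdot)=\hat g_\infty$. The example does not contradict the verification result [6, Theorem 5.1]. Its Assumption 5.1 is not satisfied, since the relaxed Hamiltonians of (1) obey $H_*=-\infty<H^*$ where $\delta=0$.

## 7 Conclusions

When a target problem has both jumps and unbounded controls, the integrability condition on the controls is part of the model. From the exponent $2$ onward it imposes a hidden terminal constraint. Under Assumption 2.1, we have determined the effect of every finite exponent and shown that the Perron envelopes are the two extreme values. For state-dependent diffusion coefficients, for controlled jumps, and for jumps that pay less than the cost of undoing them, we have proved only the necessary condition of Theorem 3.1. An exact description in those cases remains open.

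## Appendix A

*Proof of Lemma 2.1* Replacing $\psi$ by $\psi\wedge f$ does not change the class of functions that defines $\mathcal R(f,\psi)$. So we assume that $\psi\le f$. We use a constrained version of the lamination hull from the calculus of variations.

Let $H_0:=\mathcal O(f)$. Let $H_{n+1}$ be the union of all segments in $\mathcal O(\psi)$, possibly reduced to a point, that are parallel to $V\times\mathbb R$ and have their endpoints in $H_n$. Then $H:=\bigcup_nH_n$ is the smallest set described in (b).

Let $\varpi$ be a common modulus of continuity of $f$ and $\psi$. By induction, each $H_n$ is open and is mapped into itself by every translation $(\bar x,\bar y)$ with $\bar y\ge\varpi(|\bar x|)$. Hence $H=\mathcal O(\phi_0)$, where $\psi\le\phi_0\le f$ and $\phi_0$ has modulus $\varpi$.

Every point of $\{\phi_0>\psi\}$ lies in a ball on which $\inf\phi_0>\sup\psi$. Over this ball, segments joining points of $H$ stay in $\mathcal O(\psi)$. So $\phi_0$ is convex along $V$ on $\{\phi_0>\psi\}$.

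Conversely, let $\phi_1\le f$ be continuous and convex along $V$ on $\{\phi_1>\psi\}$. Then $H_0\subset\mathcal O(\phi_1)$. Suppose that $H_n\subset\mathcal O(\phi_1)$, and consider a segment used to form $H_{n+1}$. On it, the function $\phi_1(x)-y$ is negative at both ends and is convex near each point where it is non-negative. If its maximum were non-negative, the set of maximizers would be both open and closed, which is impossible. Thus $H\subset\mathcal O(\phi_1)$, that is, $\phi_1\le\phi_0$. Hence $\phi=\phi_0$, which proves (a) and (b).

For (c), the function $\mathcal Vf$ belongs to the defining class, so $\mathcal Vf\le\phi$. On a line parallel to $V$, the function $\chi$ is constant, and the bounded function $\phi$ is convex on each component of $\{\phi>\chi\}$. Such a component can be neither a bounded interval nor a half-line. If it is the whole line, then $\phi$ is constant on it. Therefore $\phi\vee\chi$ is constant along $V$. Since $\phi\vee\chi\le f\vee\chi$, we get $\phi\le\mathcal Vf\vee\chi$. ∎

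*Proof of Lemma 2.2* We adapt the scaling argument of Hanouzet and Joly [13]. Put $\bar G:=G+\eta$ and $D:=\bar G-\inf g$. For $\vartheta\in[0,1[$, let $A_\vartheta f:=(1-\vartheta)f+\vartheta\bar G$.

Since $b\ge\eta$, we have $\mathcal JA_\vartheta f\le A_\vartheta\mathcal Jf-\vartheta\eta$. The map $A_\vartheta$ commutes with $\mathcal V$, and $\mathcal R(A_\vartheta f,A_\vartheta\psi)=A_\vartheta\mathcal R(f,\psi)$. By induction, $\mathcal R_kA_\vartheta f\le A_\vartheta\mathcal R_kf$ for $1\le k\le\infty$. Also $g\le A_\vartheta g-\vartheta\eta$. Using $\bar G-\mathcal T_kf\le D$, we obtain
$$
\mathcal T_kA_\vartheta f\le A_\vartheta\mathcal T_kf-\vartheta\eta\le A_{\vartheta\vartheta_0}\mathcal T_kf,\qquad\vartheta_0:=1-\eta/D.
$$
Since $g\le G\le A_{\vartheta_0}g$, it follows that
$$
0\le\mathcal T_k^nG-\mathcal T_k^ng\le D\vartheta_0^{\,n+1}.
$$
The sequence $\mathcal T_k^ng$ is non-decreasing and $\mathcal T_k^nG$ is non-increasing. So they have a common uniform limit, which is a fixed point by monotonicity.

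Any fixed point $f\in BUC$ satisfies $\sup f\le\max\{G,\sup f-\eta\}$. Hence $g\le f\le G$, and uniqueness follows. ∎

## Appendix B

*Proof of Lemma 4.2* Let $\omega_1$ be a smooth function on $[0,\infty[$ that vanishes near $0$, with $0\le\omega_1'\le1$ and $\omega_1'=1$ on $[\rho/4,\infty[$. Let $\omega_2(s):=\int_0^s\omega_1'(\xi)(1+\xi)^{-1}d\xi$. With $\Pi_V:=I-\Pi$, put
$$
\omega(x):=(c+\iota)\,\omega_1(|\Pi x|)+\iota\,\omega_2(|\Pi_Vx|).
$$
This function has the stated regularity and growth.

**(a)** Let $\chi$ be a Lipschitz function with values in $[0,1]$ that vanishes on $[0,\rho/4]$ and equals $1$ on $[\rho/2,\infty[$. Fix a unit vector $\mathbf e$, and put $N:=4n(1+R)^2/\iota$. With $x=X_{s-}-\bar x$, use the bounded feedback
$$
a=-N\chi(|\Pi x|)\frac{\Pi x}{|\Pi x|},\qquad\Sigma=\sqrt N\,\chi(|\Pi_Vx|)\frac{\Pi_Vx}{|\Pi_Vx|}\,\mathbf e^\top,\qquad\alpha=(\sigma+\Sigma)^\top D\omega(x).
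$$
Here $a$ and $\Sigma$ are Lipschitz in $x$, so the state equation has a strong solution.

The process $Y-\omega(X-\bar x)$ has no Brownian part. Its jumps are at least $b-(c+2\iota)|\beta|\ge0$. On $\rho<|x|<R$, its drift is
$$
-c|a|-a^\top D\omega-\tfrac12\operatorname{Tr}\big[(\sigma+\Sigma)(\sigma+\Sigma)^\top D^2\omega\big]\ \ge\ N\iota\Big(\chi(|\Pi x|)+\frac{\chi(|\Pi_Vx|)^2}{2(1+R)^2}\Big)-C(1+\sqrt N).
$$
One of $|\Pi x|$ and $|\Pi_Vx|$ is at least $\rho/2$. So the drift is at least $2n-C(1+\sqrt n)$, which exceeds $n$ once $n\ge n_0$, say. The bounds on the controls follow from their definition.

**(b)** Choose $R>\rho$ such that $\bar y+\omega(x)\ge G$ for $|x|\ge R$. Apply (a) with the $\mathcal F_\tau$-measurable integer $n:=\lceil(n_0+2|G-\bar y|)/r\rceil$. Let $\theta$ be the first time $s\ge\tau$ at which $X_s$ is outside the open annulus, capped at $\tau+r/2$. Then
$$
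Y_\theta\ge\bar y+\omega(X_\theta-\bar x)+n(\theta-\tau).
$$
If $|X_\theta-\bar x|\le\rho$, this gives $Y_\theta\ge\bar y$. If $|X_\theta-\bar x|\ge R$ or $\theta=\tau+r/2$, it gives $Y_\theta\ge G$. ∎
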